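# A Fourth-Root Multiplicity Correction for Reproducible Model Distillation with Zero–One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic distillation algorithm of Zhou, Xu and Hooker groups candidate students by structure, and uses standardized loss differences to decide whether a new pseudo-sample would select the same structure. We determine how large these differences must be. Consider a fixed pool of $N\ge2$ students, zero–one loss, and two independent pseudo-samples of the same size $n\ge c^2$. Accept the winning structure if its best student beats every student of another structure by a $t$-statistic of at least $c$. We require that, in every such problem, a structure is accepted and then fails to replicate with probability at most $\alpha\le1/4$. The smallest valid threshold has order
$$\{\log(1/\alpha)\,\log(N/\alpha)\}^{1/4},$$
the geometric mean of the uncorrected and Bonferroni thresholds. The lower bound uses a large pool of decision trees with only two structures. On this pool the original test passes with probability near one, while its output is nearly a fair coin. The upper bound rests on a concentration inequality for product measures. It needs no normal approximation and also yields a test for losses in $[0,1]$. Constants are not optimized.

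**Keywords:** Model Distillation, Reproducibility, Multiple Testing, Concentration of Measure, Decision Trees

## 1 Introduction

A distilled student is useful as an explanation only if its structure survives a change of pseudo-sample. Tests for this were first designed for particular students, such as trees [2] and local linear models [3]. Zhou, Xu and Hooker [1] gave a generic version. They sort a pool of students into equivalence classes by structure and compare the best member of each class with the overall winner. They then apply a Bonferroni correction over the classes. Their analysis assumes normal loss differences, and they suggest Berry–Esseen bounds and Donsker conditions as a route to a more rigorous theory.

This raises the question of *how much multiplicity correction reproducibility needs*. Existing results suggest two different answers. A union bound over all $N$ students leads to a threshold of order $\sqrt{\log(N/\alpha)}$. In contrast, the rank verification literature shows that a winner can be verified with no correction at all. This holds for independent Gaussian observations [4, 6], for a class of exponential families [5], and for Gaussian vectors with arbitrary known covariance [7]. These works, like those on confidence sets for the best model [8], concern population means. The target of [1] is the replication of a whole equivalence class, whose best member may change from one sample to the next. The two runs share no randomness, unlike those in [9].

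In this paper we show that, for a fixed pool, zero–one loss and equal corpus sizes, the worst-case answer lies strictly between the two. At a fixed level the threshold must grow like $(\log N)^{1/4}$, and this growth is enough. Thus a correction over classes is too small, even when there are only two classes, while a Bonferroni correction over students is larger than necessary. The sample size rule of [1] is proportional to the squared threshold, so the corresponding factor in corpus size is $\sqrt{\log N}$ rather than $\log N$.

The exponent has a simple source. A $t$-statistic of size $c$ can be produced by $c^2$ sample points. A pool of about $4^m$ trees can fit $m$ rare inputs closely enough that chance fluctuations of $\sqrt m$ points decide the winning structure, with a $t$-statistic of order $m^{1/4}$. This is a statistical counterpart of the familiar fact that nonconvex Lipschitz functions on the discrete cube $\{\pm1\}^m$ can fluctuate on the scale $m^{1/4}$; see [13].

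The main work is to prove that no pool does worse. Talagrand's convex distance inequality [10] does not apply directly, because the region on which a class wins is a union of many convex sets. We use Marton's sequential coupling [11] and exploit the fact that each winner is a function of only one of the two coupled samples. The other ingredients are a self-normalized martingale bound in the style of [16, 17] and the random partition of [14, 15]. To our knowledge, the resulting inequality and the fourth-root threshold are new.

Section 2 defines the tests and the tree students. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Tests Based on the Average of Losses

Let $F$ be a fixed teacher and let $P$ be the distribution of pseudo-inputs on a space $\mathcal X$. Let $S_1,\dots,S_N$ be students whose indices are partitioned into equivalence classes $\Omega_1,\dots,\Omega_M$. Write
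$$\ell_j(z)=l(F(z),S_j(z)),\qquad g_{jk}=\ell_j-\ell_k .$$
For a pseudo-sample $x=(x_1,\dots,x_n)$, the *winner* $k(x)$ minimizes $\sum_i\ell_j(x_i)$, with ties broken by a fixed rule. Put
$$d_{jk}=\frac1n\sum_{i}g_{jk}(x_i),\qquad \hat\sigma_{jk}^2=\frac1n\sum_i\{g_{jk}(x_i)-d_{jk}\}^2,\qquad T_{jk}=\frac{\sqrt n\,d_{jk}}{\hat\sigma_{jk}},$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. We also write $\|g\|_x^2=\sum_i g(x_i)^2$.

The algorithm of [1] assigns the $p$-value $1-\Phi(T_{jk}/\sqrt2)$ to the best member $j$ of each losing class, where $k=k(x)$. It stops when these $p$-values sum to at most $\alpha$, and otherwise draws a larger corpus. With two classes it stops when $T_{jk}\ge\sqrt2Z_\alpha$, where $Z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

### 2.2 Certifying an Equivalence Class

We study a stricter form of this test. For $c>0$, say that $x$ *certifies* the class $\Omega$ at threshold $c$ if
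$$k(x)\in\Omega\quad\text{and}\quad T_{j,k(x)}\ge c\ \text{ for every } j\notin\Omega .$$
The *replication error* of an acceptance rule is
$$\Pr\{X\text{ is accepted, and }k(X),\,k(X^*)\text{ lie in different classes}\},$$
where $X$ and $X^*$ are independent pseudo-samples. The second sample need not pass any test. We write $\rho(c)$ for the replication error of certification at threshold $c$.

For real-valued losses we use a second rule. With $\kappa=\log(4/\alpha)$ and $\Lambda=\kappa+\log N$, accept the class of $k=k(x)$ if every $j$ outside it satisfies
$$n\,d_{jk}>400\Big\{\sqrt{\kappa+\log\Lambda}\;\|g_{jk}\|_x+\sqrt{\kappa\Lambda}\Big\}.\tag{1}$$
A Bernstein inequality with a union bound would have $\sqrt\Lambda\,\|g_{jk}\|_x+\Lambda$ inside the braces.

### 2.3 Candidate Student Models

Our lower bounds use decision trees. As in [1], two trees are equivalent when they have the same shape and split on the same feature at each node. Their split points may differ.

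An input is a pair $(s,t)\in\{0,1\}\times\{0,\dots,2m\}$. The teacher, itself a decision tree, predicts $1$ exactly when $t$ is odd. We call these inputs *spikes*, so each of the branches $s=0$ and $s=1$ has $m$ spikes. Unless stated otherwise, each spike has probability $\lambda/n$ for a parameter $\lambda>0$. The remaining mass is placed at $(0,0)$.

Let $\mathcal T(a_0,a_1)$ consist of all students that predict $1$ on exactly $a_0$ spikes of branch $0$ and $a_1$ spikes of branch $1$, and predict $0$ elsewhere. We say that a student *covers* the spikes on which it predicts $1$. Its errors are the sample points that fall on uncovered spikes.

Each such student is a tree with a root split on $s$. In branch $s$, the $2a_s$ splits at $t\pm1/2$ around the covered spikes are arranged in a balanced search tree whose shape depends only on $a_s$. Hence $\mathcal T(a_0,a_1)$ lies in one equivalence class, and different pairs $(a_0,a_1)$ give different classes. The depth is at most $1+\lceil\log_2(2m+1)\rceil$.

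## 3 Theory

**Assumption 1.** The teacher, the pool and its partition into classes are fixed. The pseudo-samples $X$ and $X^*$ are independent, and each consists of $n$ independent draws from $P$.

**Assumption 2.** Every $\ell_j$ takes values in $\{0,1\}$.

Assumption 1 covers a pool generated independently of the two pseudo-samples, provided both runs use that pool. Assumption 2 holds when fidelity is measured by disagreement with the teacher's label.

Let $c^*(N,\alpha)$ be the infimum of the thresholds $c$ for which $\rho(c)\le\alpha$ in every problem that satisfies both assumptions, has at most $N$ students, and has $n\ge c^2$. Put
$$c_0(N,\alpha)=\{\log(1/\alpha)\log(N/\alpha)\}^{1/4}.$$

**Theorem 1.** *There are absolute constants $b_0,b_1>0$ such that, for all $N\ge2$ and $0<\alpha\le1/4$,*
$$b_0\,c_0(N,\alpha)\le c^*(N,\alpha)\le b_1\,c_0(N,\alpha).$$

The next two theorems give the two halves of this statement.

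**Theorem 2.** *There are problems satisfying Assumptions 1 and 2, with at most $N$ tree students in exactly two equivalence classes, that have the following properties.*

*(i) For each $\varepsilon\in(0,1/2)$ there is $b(\varepsilon)>0$ such that, for every $N\ge2$ and all sufficiently large $n$, there is such a problem in which each class is certified at threshold $b(\varepsilon)(\log N)^{1/4}$ with probability at least $1/2-\varepsilon$.*

*(ii) There is an absolute $b_0>0$ such that, for every $N\ge2$, $0<\alpha\le1/4$ and all sufficiently large $n$, there is such a problem in which $X$ and $X^*$ certify different classes at threshold $b_0c_0(N,\alpha)$ with probability greater than $\alpha$.*

Fix $\alpha$, take $N$ large, and run the algorithm of [1] on the pool in part (i) with initial corpus size $n$. It stops in the first round with probability at least $1-2\varepsilon$. Yet two runs agree with probability at most $1/2+2\varepsilon$. The same happens with cross-entropy loss if the students output probabilities $\beta$ and $1-\beta$ for a fixed $\beta\in(0,1/2)$, since that loss is an increasing affine function of the zero–one loss.

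The example does not contradict Theorem 1 of [1], which assumes that the population losses are separated. It shows that passing the test is not by itself a guarantee of reproducibility.

**Theorem 3.** *Suppose Assumption 1 holds. Let $0<\alpha<1$, $\kappa=\log(4/\alpha)$ and $\Lambda=\kappa+\log N$.*

*(i) If the losses take values in $[0,1]$, rule (1) has replication error at most $\alpha$ for every $n$.*

*(ii) If Assumption 2 holds, $c\ge1000(\kappa\Lambda)^{1/4}$ and $n\ge c^2$, then $\rho(c)\le\alpha$.*

For $\alpha\le1/4$ we have $\kappa\Lambda\le4c_0(N,\alpha)^4$. So Theorems 2(ii) and 3(ii) together prove Theorem 1.

Theorem 3 follows from an inequality that involves neither classes nor minimization.

**Theorem 4.** *Let $\mathbf P=P_1\otimes\dots\otimes P_n$ be a product probability measure on $\mathcal X^n$, and let $\ell_1,\dots,\ell_N:\mathcal X\to[0,1]$ be measurable. Suppose $\mathbf P(U)\mathbf P(V)\ge e^{-\kappa}$ with $\kappa\ge1$, and put $\Lambda=\kappa+\log N$. For any measurable maps $K:U\to\{1,\dots,N\}$ and $J:V\to\{1,\dots,N\}$, there exist $x\in U$ and $y\in V$ such that $g=\ell_{J(y)}-\ell_{K(x)}$ satisfies*
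$$\sum_{i=1}^n\{g(x_i)-g(y_i)\}\le400\Big\{\sqrt{\kappa+\log\Lambda}\;\|g\|_x+\sqrt{\kappa\Lambda}\Big\}.$$

Because the factors $P_i$ may differ, this also covers infinite pools, such as trees with arbitrary real split points.

**Corollary 5.** *Suppose Assumptions 1 and 2 hold for a possibly infinite pool with finitely many classes, and that the winner and the certification events are measurable. Suppose the losses form at most $\Pi$ patterns on any $2n$ inputs. Then Theorem 3(ii) holds with $\kappa=2\log(4/\alpha)$ and $\Lambda=\kappa+\log\Pi$.*

For classification trees of depth at most $C$ on $d$ features, $\log\Pi=O(2^C\log(2nd))$. At a fixed level, a threshold of order $2^{C/4}\{\log(2nd)\}^{1/4}$ therefore suffices. The trees in Theorem 2(i), with $m=2^{C-3}$, show that the factor $2^{C/4}$ is necessary.

The last two results explain the scope of Theorem 1. The first is a direct consequence of Gaussian concentration. It shows that the fourth root is invisible in a Gaussian analysis.

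**Proposition 6.** *If the vector of average losses is jointly Gaussian and each $\hat\sigma_{jk}$ is replaced by its true value, then $\rho(c)\le4e^{-c^2/4}$ for every $N$ and every partition into classes.*

The second shows that equal corpus sizes are essential. Across different sizes, ordinary overfitting forces a threshold of the Bonferroni order $\sqrt{\log N}$.

**Proposition 7.** *Let $\varepsilon>0$. For all sufficiently large $m$ divisible by $5$, and then all sufficiently large $n$, there is a problem with zero–one loss and at most $2^m$ trees in two classes with the following property. At threshold $\sqrt m/10$, a sample of size $n$ certifies one class and a sample of size $100n$ certifies the other, each with probability at least $1-\varepsilon$.*

## 4 Conclusions

For a fixed pool, zero–one loss and equal corpus sizes, we found the exact order of the $t$-statistic threshold that certifies a distilled structure. The correction over equivalence classes in [1] cannot be justified uniformly over pools. A valid replacement compares the winner with all students outside its class and pays a fourth root of $\log N$.

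Our constants are far too large for practical use, so the result identifies a rate rather than a calibrated test. The lower bound concerns thresholds on $t$-statistics, and it uses a constructed pool rather than one produced by CART. The upper bound does not cover randomness in the pool or runs that stop at different corpus sizes; Proposition 7 shows that the latter restriction cannot simply be dropped. For real-valued losses, we leave open whether a fourth-root threshold suffices without the additive term in (1).

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

For a function $f$ on $\mathcal X$, write $P_if=\int f\,dP_i$ and $\|f\|^2=\sum_iP_if^2$.

**Lemma 8.** *Suppose $\mathbf P(U)\mathbf P(V)\ge e^{-2\kappa}$. There are random elements $X\in U$ and $Y\in V$, a random variable $H\ge0$, and random variables $\Xi(f)$ and $\Delta(f)$ indexed by measurable $f:\mathcal X\to[-1,1]$, with $\Xi$ linear in $f$, such that:*

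*(a) $\mathbb Ee^{H^2/4}\le e^{\kappa/2}$, and hence $\mathbb EH^2\le2\kappa$.*

*(b) $\sum_i\{f(X_i)-f(Y_i)\}\le\Xi(f)+\Delta(f)$, and $0\le\Delta(f)\le3H\|f\|+2H^2$.*

*(c) $\mathbb E\exp\{\lambda\Xi(f)-2\lambda^2\Delta(f)\}\le1$ for $|\lambda|\le1/4$.*

*(d) If $f_1,\dots,f_N$ take values in $[-1,1]$, and the index $K$ is a function of $X$ alone or of $Y$ alone, then $|\mathbb E\,\Xi(f_K)|\le16\sqrt{\kappa\log N}$.*

*Proof.* We generate the pairs $(X_i,Y_i)$ in order. Let $\mathcal F_i$ be the $\sigma$-field of the first $i$ pairs, and let $\mathbb E_{i-1}$ denote expectation given $\mathcal F_{i-1}$. Let $p_i$ be the $P_i$-density of the $i$th coordinate under $\mathbf P(\cdot\mid U)$, given that the earlier coordinates equal $X_{<i}$. Define $q_i$ in the same way from $V$ and $Y_{<i}$.

Draw $X_i$ from $p_i$, and put $a_i=(1-q_i(X_i)/p_i(X_i))_+$. With probability $1-a_i$, set $Y_i=X_i$. Otherwise draw $Y_i$ independently from the density proportional to $(q_i-p_i)_+$. This is the maximal coupling of $p_i$ and $q_i$, and its law is symmetric in the roles of the two samples. Thus $X\sim\mathbf P(\cdot\mid U)$ and $Y\sim\mathbf P(\cdot\mid V)$.

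Given $\mathcal F_i$, the law of $X_{>i}$ depends only on $X_{\le i}$. Consequently,
$$Y_i\text{ and }X_{>i}\text{ are conditionally independent given }(\mathcal F_{i-1},X_i).\tag{2}$$

Define
$$u_i=P_i(\sqrt{p_i}-1)^2,\qquad v_i=P_i(\sqrt{q_i}-1)^2,\qquad h_i^2=u_i+v_i,\qquad H^2=\sum_ih_i^2,$$
$$\xi_i(f)=f(X_i)-f(Y_i)-P_i[(p_i-q_i)f],$$
$$\Xi(f)=\sum_i\xi_i(f),\qquad\Delta(f)=\sum_iP_i\big[|p_i-q_i|\,|f|\big].$$

(a) We have $\mathbb E_{i-1}\,p_i(X_i)^{-1/2}=1-u_i/2\le e^{-u_i/2}$. Also $\prod_ip_i(X_i)=1/\mathbf P(U)$ almost surely. Iterating the conditional bound gives $\mathbb E\exp(\sum_iu_i/2)\le\mathbf P(U)^{-1/2}$. The same argument applies to $v_i$ and $V$. The Cauchy–Schwarz inequality gives the first claim, and Jensen's inequality gives the second.

(b) The first inequality is immediate. In $L^2(P_i)$, the norm of $\sqrt{p_i}-\sqrt{q_i}$ is at most $\sqrt2h_i$. The norm of $(\sqrt{p_i}+\sqrt{q_i})f$ is at most $2(P_if^2)^{1/2}+\sqrt2h_i$. Hence
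$$P_i\big[|p_i-q_i|\,|f|\big]\le2\sqrt2\,h_i(P_if^2)^{1/2}+2h_i^2.$$
Sum over $i$ and apply Cauchy–Schwarz.

(c) The $\xi_i(f)$ are martingale differences bounded by $4$. The two draws can differ only in the second case of the coupling, in which they have subdensities $(p_i-q_i)_+$ and $(q_i-p_i)_+$. Therefore
$$\mathbb E_{i-1}\xi_i(f)^2\le2\,\mathbb E_{i-1}|f(X_i)-f(Y_i)|\le2P_i\big[|p_i-q_i|\,|f|\big].$$
Now use $e^z\le1+z+z^2$ for $|z|\le1$, and iterate.

(d) By symmetry, suppose $K$ is a function of $X$. Put
$$\eta_i(f)=\mathbb E[f(X_i)-f(Y_i)\mid\mathcal F_{i-1},X_i],\qquad\zeta_i(f)=\eta_i(f)-\mathbb E_{i-1}\eta_i(f).$$
Then $|\eta_i(f)|\le2a_i$. By (2), for every $k$,
$$\mathbb E[1_{\{K=k\}}\xi_i(f_k)]=\mathbb E[1_{\{K=k\}}\zeta_i(f_k)].$$
So $\mathbb E\,\Xi(f_K)=\mathbb E\sum_i\zeta_i(f_K)$.

The gain from this replacement is that $\zeta_i$ has variance of order $h_i^2$, whereas $\xi_i$ can have variance of order $h_i$. Indeed,
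$$\mathbb E_{i-1}a_i^2=P_i\big[(p_i-q_i)_+^2/p_i\big]\le4P_i(\sqrt{p_i}-\sqrt{q_i})^2\le8h_i^2.$$
Hence $W=2\sum_i(a_i^2+\mathbb E_{i-1}a_i^2)$ satisfies $\mathbb EW\le64\kappa$.

For every real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Applying this to $z=\lambda\eta_i(f)$ gives
$$\mathbb E_{i-1}\exp\Big\{\lambda\zeta_i(f)-\frac{\lambda^2}2\big(\eta_i(f)^2+\mathbb E_{i-1}\eta_i(f)^2\big)\Big\}\le1 .$$
It follows that $\mathbb E\exp\{\lambda\sum_i\zeta_i(f)-\lambda^2W\}\le1$ for all real $\lambda$. Summing over $f_1,\dots,f_N$ and applying Jensen's inequality gives
$$\lambda\,\mathbb E\,\Xi(f_K)\le\log N+64\kappa\lambda^2 .$$
Optimize over $\lambda$ of either sign. ∎

The next lemma is the random partition of [14, 15]. We include its short proof.

**Lemma 9.** *Let $D$ be a pseudometric on $\{1,\dots,N\}$, and let $R>0$. There is a random map $\pi$ from this set to itself such that $D(k,\pi(k))\le R$ for all $k$, and*
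$$\Pr\{\pi(k)\ne\pi(j)\}\le(1+\log N)\,D(k,j)/R\quad\text{for all }k,j.$$

*Proof.* Choose $r$ uniformly in $[0,R]$ and, independently, a uniformly random ordering of the points. Let $\pi(k)$ be the first point within distance $r$ of $k$.

Fix $k$ and $j$, and list the points $w_1,\dots,w_N$ by increasing distance from $\{k,j\}$. Suppose $\pi(k)\ne\pi(j)$, and let $w_s$ be the one of these two points that comes first in the random ordering. Then $r$ lies between $D(w_s,k)$ and $D(w_s,j)$, and $w_s$ precedes $w_1,\dots,w_{s-1}$. For fixed $s$ these two events are independent, with probabilities at most $D(k,j)/R$ and $1/s$. Sum over $s$. ∎

**Lemma 10.** *Suppose an acceptance rule has replication error $\rho$. There is a collection $\mathcal S$ of classes such that*
$$U=\{x\text{ is accepted and the class of }k(x)\text{ is in }\mathcal S\},\qquad V=\{y:\text{the class of }k(y)\text{ is not in }\mathcal S\}$$
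*satisfy $\Pr(X\in U)\Pr(X^*\in V)\ge\rho/4$.*

*Proof.* Put each class in $\mathcal S$ independently with probability $1/2$. For any ordered pair of distinct classes, the first is in $\mathcal S$ and the second is not with probability $1/4$. The product therefore has expectation $\rho/4$. ∎

### A.2 Proof of Theorem 4

Put $u=\sqrt{\kappa+\log\Lambda}$, so that $1\le u^2\le2\Lambda$. We assume that the conclusion fails for all $x\in U$ and $y\in V$, and derive a contradiction.

**Step 1: Comparing the two norms.** Since $e^{-z}\le1-z/2$ on $[0,1]$, any $g$ with values in $[-1,1]$ satisfies
$$\int e^{-\|g\|_x^2}\,d\mathbf P(x)\le e^{-\|g\|^2/2}.$$
Thus $\mathbf P(\|g\|^2>2\|g\|_x^2+6\Lambda)\le e^{-3\Lambda}$.

Remove these exceptional sets from $U$ for all differences $g=\ell_j-\ell_k$. This removes mass at most $N^2e^{-3\Lambda}\le e^{-2\kappa}\mathbf P(U)$. The smaller set, still called $U$, satisfies $\mathbf P(U)\mathbf P(V)\ge e^{-2\kappa}$. For all $x\in U$ and all differences $g$, we now have
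$$\|g\|\le2\|g\|_x+3\sqrt\Lambda.\tag{3}$$

Apply Lemma 8 to $U$ and $V$. Write
$$K=K(X),\qquad J=J(Y),\qquad G=\ell_J-\ell_K,\qquad A=\sum_i\{G(X_i)-G(Y_i)\}.$$
By assumption, almost surely,
$$A>400\{u\|G\|_X+\sqrt{\kappa\Lambda}\}.\tag{4}$$

**Step 2: The two selected functions are usually close.** Let $\delta=e^{-3}\Lambda^{-4}$ and $s=\log(1/\delta)$. Then $s\le4\min(u^2,\Lambda)$. Let $B$ be the event that
$$H^2\le2\kappa+4s\quad\text{and}\quad\Xi(g)\le\tfrac12\Delta(g)+4(2\log N+s)\ \text{ for all differences }g.$$
Lemma 8(a), Lemma 8(c) with $\lambda=1/4$, and Markov's inequality give $\Pr(B^c)\le2\delta$.

On $B$ we have $H^2\le18u^2$, so $H\le5u$ and $H\le6\sqrt\Lambda$. By Lemma 8(b) and (3),
$$\Delta(G)\le30u\|G\|_X+21H\sqrt\Lambda\qquad\text{on }B.\tag{5}$$
It follows that, on $B$,
$$A\le\tfrac32\Delta(G)+24\Lambda\le45u\|G\|_X+213\Lambda.$$
Comparing this with (4) gives $\|G\|_X\le\Lambda$. By (3), $\|G\|\le5\Lambda$ on $B$.

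**Step 3: Centering the functions.** We want to use Lemma 8(d) on the event $B$. To control the contribution of its complement, we first subtract a nearby function from each $\ell_k$.

Apply Lemma 9, independently of $(X,Y)$, with $D(k,j)=\|\ell_k-\ell_j\|$ and $R=5\Lambda^2/\delta$. Note that $R\ge100$. Since $1+\log N\le\Lambda$, Step 2 gives
$$\Pr\big(B\cap\{\pi(K)\ne\pi(J)\}\big)\le\delta.$$
Fix a deterministic map $\pi$ for which this bound holds, and put $B'=B\cap\{\pi(K)=\pi(J)\}$. Then $\Pr(B'^c)\le3\delta<0.15$.

The functions $f_k=\ell_k-\ell_{\pi(k)}$ take values in $[-1,1]$ and satisfy $\|f_k\|\le R$. On $B'$ we have $G=f_J-f_K$.

Set $\lambda=R^{-1/2}$ and
$$\Gamma=\log\sum_k\sum_{\pm}\exp\{\pm\lambda\Xi(f_k)-2\lambda^2\Delta(f_k)\}.$$
Lemma 8(c) gives $\mathbb Ee^\Gamma\le2N$. Lemma 8(b) gives
$$\max_k|\Xi(f_k)|\le\sqrt R\,(\Gamma+6H+4H^2/R)\le\sqrt R\,(\Gamma+3+4H^2).$$

If a random variable $Q$ satisfies $\mathbb Ee^Q\le a$ with $a\ge1$, then
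$$\mathbb E[Q1_{B'^c}]\le3\delta\log\{a/(3\delta)\}.$$
This follows from Jensen's inequality and the fact that $p\log(a/p)$ increases on $(0,1/e]$. Taking $Q=\Gamma$ and $Q=H^2/4$ gives
$$\mathbb E[\Gamma1_{B'^c}]\le15\delta\Lambda,\qquad\mathbb E[H^21_{B'^c}]\le54\delta\Lambda.$$
Therefore
$$\mathbb E\Big[\max_k|\Xi(f_k)|\,1_{B'^c}\Big]\le240\sqrt R\,\delta\Lambda=240\sqrt5\,e^{-3/2}\le120.\tag{6}$$

**Step 4: Taking expectations.** The index $K$ depends only on $X$, and $J$ depends only on $Y$. Lemma 8(d) and (6) give
$$\mathbb E[\Xi(G)1_{B'}]\le\mathbb E\,\Xi(f_J)-\mathbb E\,\Xi(f_K)+240\le272\sqrt{\kappa\Lambda}.$$
Combining this with Lemma 8(b), (5) and $\mathbb EH\le\sqrt{2\kappa}$ gives
$$\mathbb E\big[(A-30u\|G\|_X)1_{B'}\big]\le(272+21\sqrt2)\sqrt{\kappa\Lambda}<302\sqrt{\kappa\Lambda}.$$
By (4), the left side is at least $400\cdot0.85\sqrt{\kappa\Lambda}=340\sqrt{\kappa\Lambda}$. This is a contradiction. ∎

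### A.3 Proof of Theorem 3

**Part (i).** Suppose the replication error exceeds $\alpha$. Lemma 10 gives sets with $P^n(U)P^n(V)>e^{-\kappa}$. Apply Theorem 4 with both maps equal to $k(\cdot)$. We obtain $x\in U$, $y\in V$ and $g=\ell_{k(y)}-\ell_{k(x)}$.

Since $k(y)$ wins on $y$, we have $\sum_ig(y_i)\le0$. So $\sum_ig(x_i)$ is at most the right side of (1). But $x$ is accepted and $k(y)$ lies outside the class of $k(x)$, which contradicts (1).

**Part (ii).** It suffices to show that $T_{jk}\ge c$ implies (1). Write $D=nd_{jk}$ and $Q=\|g_{jk}\|_x^2$. Then $D>0$ and $D^2\ge c^2(Q-D^2/n)$. As $n\ge c^2$, this gives $D\ge c\sqrt{Q/2}$.

Since $g_{jk}$ takes values in $\{-1,0,1\}$, we have $Q\ge D$, and hence $D\ge c^2/2$. Combining the two lower bounds on $D$,
$$D\ge0.9\,c\sqrt{Q/2}+c^2/20.$$
Finally, $\kappa+\log\Lambda\le2\sqrt{\kappa\Lambda}$. For $c\ge1000(\kappa\Lambda)^{1/4}$, the displayed bound therefore exceeds the right side of (1). ∎

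### A.4 Proof of Theorem 2

We use the trees of Section 2.3. For fixed $m$ and $\lambda$, the spike counts converge in total variation to independent Poisson$(\lambda)$ variables as $n\to\infty$. We compute probabilities in this limit. All events below depend only on the counts, so strict probability bounds persist for large $n$.

Suppose the winner makes $\nu$ errors, and a student outside its class makes $\nu+D$ errors with $D>0$. The two students disagree on at most $D+2\nu$ sample points. So their $t$-statistic satisfies
$$T\ge\frac{D}{\sqrt{D+2\nu}},\tag{7}$$
and this bound increases with $D$.

We use two pools. Both are symmetric under exchange of the branches, so it suffices to bound the probability of certifying $\Omega_1$.

- *The large pool.* Let $m$ be even and $\lambda=\log2$. For an integer $1\le\theta\le m/2$, take
$$\Omega_1=\mathcal T(m/2+\theta,\,m/2-\theta),\qquad\Omega_2=\mathcal T(m/2-\theta,\,m/2+\theta).$$
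This pool has at most $2\cdot4^m$ students. Let $m/2+w_s$ be the number of occupied spikes in branch $s$. These two numbers are independent Binomial$(m,1/2)$ variables.

- *The small pool.* Use one spike in each branch, with counts $n_0$ and $n_1$. Take $\Omega_1=\mathcal T(1,0)$ and $\Omega_2=\mathcal T(0,1)$. This pool has two students.

Given $N\ge2$, let $m$ be the largest even integer $m\ge0$ with $2\cdot4^m\le N$. Then $\log N\le2m+4$.

**Step 1: Part (i).** Fix $r>0$, and use the large pool with $\theta=\lceil r\sqrt m\rceil$. Consider the event that
$$|w_0|\le\theta,\qquad|w_1|\le\theta,\qquad w_0-w_1\ge\sqrt m/r,$$
and that at least $2\theta$ spikes of branch $1$ are hit exactly once.

The probability of the last condition tends to one as $m\to\infty$, by the law of large numbers. By the central limit theorem, the probability of the whole event tends to $1/2$ as first $m\to\infty$ and then $r\to\infty$. Fix $r$ so that it exceeds $1/2-\varepsilon$ for all large $m$.

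On this event, the best member of $\Omega_1$ covers every occupied spike of branch $0$. It leaves uncovered $w_1+\theta\le2\theta$ occupied spikes of branch $1$, each hit once. Every member of $\Omega_2$ misses at least $w_0+\theta$ occupied spikes of branch $0$. By (7), $\Omega_1$ is certified at threshold
$$\frac{\sqrt m/r}{\sqrt{\sqrt m/r+4\theta}}\ge b_r\,m^{1/4}$$
for some $b_r>0$. This proves (i) for all large $N$.

For the finitely many remaining values of $N$, use the small pool. When $n_0>n_1$, its statistic is at least $(n_0-n_1)/\sqrt{n_0+n_1}$. This ratio is asymptotically standard normal as $\lambda\to\infty$. So for large $\lambda$ it exceeds a fixed positive number with probability greater than $1/2-\varepsilon$. Decrease $b(\varepsilon)$ accordingly.

**Step 2: Part (ii).** Put $\tau=\log(1/\alpha)$, so that $c_0(N,\alpha)^4=\tau(\tau+\log N)$.

*Case $\tau<256$.* Here $c_0(N,\alpha)$ is at most an absolute constant times $(\log N)^{1/4}$. Part (i) with $\varepsilon=0.1$ gives conflicting certificates with probability at least $2(0.4)^2>1/4\ge\alpha$.

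*Case $256\le\tau\le m$.* Use the large pool with $\theta=\lfloor\sqrt{m\tau}/8\rfloor$. Then
$$\sqrt m\le\sqrt{m\tau}/16\le\theta\le m/8.$$
Suppose $0\le w_0\le\theta$ and $w_1\le-\theta$. Then some member of $\Omega_1$ makes no errors, and every member of $\Omega_2$ makes at least $\theta$. By (7), $\Omega_1$ is certified at threshold $\sqrt\theta\ge(m\tau)^{1/4}/4$.

Symmetry and Chebyshev's inequality give $\Pr(0\le w_0\le\theta)\ge3/8$. For $0\le j\le m/4$,
$$\Pr(w_1=-j)=2^{-m}\binom m{m/2}\prod_{i=1}^j\Big(1-\frac j{m/2+i}\Big)\ge\frac{e^{-4j^2/m}}{2\sqrt m}.$$
Summing over $\theta<j\le2\theta$ gives $\Pr(w_1\le-\theta)\ge e^{-\tau/4}/2$. Conflicting certificates therefore have probability at least
$$2(3/16)^2e^{-\tau/2}>e^{-\tau}=\alpha.$$
Since $\tau+\log N\le4m$, the threshold is at least $c_0(N,\alpha)/6$.

*Case $\tau\ge256$ and $m<\tau$.* Use the small pool with $\lambda=\tau/4$. By Chebyshev's inequality, the event $\{n_1=0,\ n_0\ge\lambda/2\}$ has probability at least $e^{-\tau/4}/2$. On this event $\Omega_1$ is certified at threshold $\sqrt{\tau/8}$. Conflicting certificates have probability at least $e^{-\tau/2}/2>\alpha$. Since $\tau+\log N\le4\tau$, the threshold is at least $c_0(N,\alpha)/4$. ∎

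### A.5 Proofs of the Remaining Results

**Proof of Corollary 5.** Suppose $\rho(c)>\alpha$, and take $U$ and $V$ from Lemma 10. Condition on the unordered pairs $\{X_i,X_i^*\}$. Each of $X$ and $X^*$ then has the same law $\mathbf Q$, a product of distributions supported on these pairs.

The conditional probability of $\{X\in U,\,X^*\in V\}$ is at most $\min\{\mathbf Q(U),\mathbf Q(V)\}$. So for some realization of the pairs, $\mathbf Q(U)\mathbf Q(V)>(\alpha/4)^2=e^{-\kappa}$. On these $2n$ points there are at most $\Pi$ distinct loss functions. Apply Theorem 4 to them and to $\mathbf Q$, and conclude as in Section A.3. ∎

**Proof of Proposition 6.** Write the average losses as $\mu_j+\langle a_j,z\rangle$, where $z$ has the standard Gaussian law $\gamma$. Take $U$ and $V$ from Lemma 10.

Let $z\in U$ and $z'\in V$ have winners $k$ and $j$. The gap $d_{jk}$ is positive and at least $c|a_j-a_k|$ at $z$, and it is nonpositive at $z'$. Hence $a_j\ne a_k$ and $|z-z'|\ge c$.

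Maurey's inequality [12] states that
$$\int\exp\{\operatorname{dist}(z',U)^2/4\}\,d\gamma(z')\le1/\gamma(U).$$
It follows that $\rho(c)/4\le\gamma(U)\gamma(V)\le e^{-c^2/4}$. ∎

**Proof of Proposition 7.** Let $\lambda=\log2$. Give each spike of branch $0$ mass $\lambda/n$. Give one spike of branch $1$ mass $0.8m\lambda/n$, and give the other spikes of that branch mass zero. Let $\Omega_1=\mathcal T(0.6m,0)$, and let $\Omega_2$ consist of the single tree that covers only the heavy spike. There are at most $2^m$ students.

Pass to the Poisson limit as before. Each assertion below holds with probability tending to one as $m\to\infty$.

At size $n$, fewer than $0.6m$ spikes of branch $0$ are occupied. The best member of $\Omega_1$ therefore makes $(0.8+o(1))m\lambda$ errors, while the other tree makes $(1+o(1))m\lambda$. By (7), $\Omega_1$ is certified at threshold $(0.2-o(1))\sqrt{m\lambda/1.8}$, which exceeds $\sqrt m/10$.

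At size $100n$, the tree in $\Omega_2$ makes $(100+o(1))m\lambda$ errors. A fixed set of $0.4m$ spikes in branch $0$ receives a Poisson$(40m\lambda)$ number of points. By the Chernoff bound, this number is below $30m\lambda$ with probability at most $e^{-1.25m\lambda}$. There are at most $2^m=e^{m\lambda}$ such sets, so all of them receive at least $30m\lambda$ points. Including the heavy spike, every member of $\Omega_1$ makes at least $(110-o(1))m\lambda$ errors. By (7), $\Omega_2$ is certified at threshold $(10-o(1))\sqrt{m\lambda/210}$, which also exceeds $\sqrt m/10$. ∎
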